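# Learning from positive and unlabeled queries: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Statistical query algorithms use their data only to estimate probabilities. Can they be run when only positive and unlabeled data are available? Denis, Gilleron and Letouzey proved that they can, provided that a lower bound on the weight of the target concept is known. Their algorithm builds one hypothesis for each guess of the weight, and most of their proof is spent on choosing among these hypotheses. We give a proof in which hypotheses are never compared: the guesses are tried in increasing order, and the first hypothesis which appears accurate is returned. The analysis uses only the slope and two values of an affine function. A further argument of a few lines removes the lower bound. Hence every class learnable from statistical queries is learnable from positive and instance statistical queries, which those authors left open.

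*Keywords:* PAC learning; Statistical query model; Positive and unlabeled examples

## 1. Introduction

In many classification problems, the learner sees examples of the target concept $f$ and unlabeled examples drawn from the underlying distribution $D$, but no negative examples. If the *weight* $D(f)$ of the target is known, these two sources are enough to estimate any statistic of labeled data. Every algorithm in the statistical query (SQ) model of Kearns [6] can then be simulated, as Denis observed when he introduced the model of positive queries (POSQ) [2]. When the weight is unknown, two questions arise:

- Is a lower bound on the weight sufficient?
- Can one do without any information on the weight?

The main theorem of Denis, Gilleron and Letouzey [3, Propositions 6 and 7], first presented in [7], answers the first question positively. Their algorithm runs the SQ learner once for each guess of the weight in a grid. A second stage selects the hypothesis which minimizes an auxiliary score. To justify this stage, they bound the score above and below in terms of the error (their Lemma 4), then deduce a gap between the scores of good and bad hypotheses (their Lemma 5). They leave the second question open. We know of no simpler proof of their theorem and of no earlier answer to this question. Sample size bounds which need no information on the weight are known [8,9], but they do not provide polynomial-time or statistical query algorithms.

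In this paper, we remove the second stage, together with the score and both lemmas. The observation is that *a guess $t$ below the true weight makes a hypothesis of error $e$ appear to have error at least $te$*. So, as long as the guess is not too large, the simulated oracle can itself be used to check the learner's output. An upward scan stops before the guess becomes too large. We then answer the second question by applying the theorem to a distribution under which the target has weight at least $1/2$.

Several ingredients come from earlier work. The grid of guesses and the time limit on the learner are taken from [3]; Kearns [6] treats an unknown noise rate with a similar grid. The formula which answers a query from the weight comes from [2,3], and is also used in [1,4]. With an underestimated weight, it describes data in which positive labels are erased at random, as in [5]. Denis mixes positive and unlabeled examples to simulate a noisy example oracle (see [3, Proposition 1]). De, Diakonikolas and Servedio [1] run an SQ learner on a distribution in which the target has been made dense, by a construction specific to each class. Our contributions are the stopping rule with its analysis, and the use of the mixture to remove the lower bound.

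The models are recalled in Section 2. The algorithm, its proof and the equivalence of the models are given in Section 3.

## 2. Learning models

### 2.1. Statistical queries on labeled data

Let $\mathcal C=\bigcup_n\mathcal C_n$ be a concept class, where $\mathcal C_n$ is a set of subsets of an instance space $X_n$. Sets are identified with their indicator functions. As usual, representations of concepts can be recognized and evaluated in polynomial time. As in [3], the learner knows $n$ and the size $s$ of the target $f\in\mathcal C_n$. Given a distribution $D$ over $X_n$, the error of a hypothesis $h$ is $error(h)=D(f\Delta h)$.

A *statistical query* is a predicate $\chi:X_n\times\{0,1\}\to\{0,1\}$, and its value is

$$D_\chi=D(\{x\mid \chi(x,f(x))=1\}).$$

Given $\chi$ and a tolerance $\tau$, the oracle $STAT(f,D)$ returns any number within $\tau$ of $D_\chi$. The error of $h$ is itself the value of a query, namely the predicate $\chi_h$ which equals 1 on $(x,y)$ exactly when $h(x)\ne y$.

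An *SQ learning algorithm* $L$ for $\mathcal C$ takes an accuracy $\varepsilon\in(0,1)$ and, for every $f$ and every $D$, uses $STAT(f,D)$ to output some $h\in\mathcal C$ with $error(h)\le\varepsilon$. Its running time, the evaluation time of its queries and the inverses of its tolerances are bounded by polynomials $p$, $q$ and $r$ in $(1/\varepsilon,n,s)$, respectively.

Nothing is promised when $L$ receives wrong answers. We therefore always stop $L$ after $p$ steps, stop each evaluation of a query after $q$ steps with value 0, and discard any output which does not represent a concept. These precautions do not affect a run in which all answers are valid.

### 2.2. Statistical queries on positive and unlabeled data

Write $w=D(f)$, and let $D_f(A)=D(A\cap f)/w$ be the distribution of positive examples. The model presupposes $w>0$, since $D_f$ is otherwise undefined.

In the POSQ model, the learner has two oracles in place of $STAT(f,D)$. Given a set $A$ decidable in polynomial time and a tolerance $\tau$, the oracle $PSTAT(f,D)$ returns $D_f(A)$ within $\tau$, and the oracle $ISTAT(D)$ returns $D(A)$ within $\tau$. The requirements on accuracy, time and tolerances are those of the SQ model.

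## 3. Learning algorithms from positive and unlabeled queries

### 3.1. A generic algorithm in one stage

For a query $\chi$, let $A_y=\{x\mid\chi(x,y)=1\}$ for $y\in\{0,1\}$. For a guess $t\in[0,1]$ of the weight, define

$$V_t(\chi)=D(A_0)+t\,\bigl(D_f(A_1)-D_f(A_0)\bigr).\tag{1}$$

Three oracle calls with tolerance $\tau/4$ give an estimate $\hat V_t(\chi)$ such that

$$|\hat V_t(\chi)-V_t(\chi)|\le 3\tau/4.\tag{2}$$

The algorithm SCAN, described in Fig. 1, uses this estimate both to answer the queries of $L$ and to check its output.

> **POSQ learning algorithm SCAN**
>
> **parameters:** an SQ learning algorithm $L$, a number $\gamma\in(0,1]$
>
> **input:** $\varepsilon$
>
> Set $\eta=\gamma\varepsilon/3$ and $\tau=\min\{\eta,\ 1/r(1/\eta,n,s)\}$.
>
> **for** $t=\gamma,\ \gamma+\tau/4,\ \gamma+2\tau/4,\ \dots$ **while** $t\le1$:
>
> - run $L$ with accuracy $\eta$, answering each query $\chi$ with $\hat V_t(\chi)$;
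> - **if** $L$ returns a hypothesis $h$ and $\hat V_t(\chi_h)\le2\eta$, **then output** $h$ and **stop**.

*Fig. 1. Learning by an upward scan of the weight.*

### 3.2. Proof of the algorithm

**Lemma 1.** *For every query $\chi$ and every $t\in[0,w]$,*

$$\text{(a)}\quad |V_t(\chi)-D_\chi|\le w-t,\qquad\qquad\text{(b)}\quad V_t(\chi)\ge t\,D_\chi .$$

**Proof.** The function $t\mapsto V_t(\chi)$ is affine, and

$$V_w(\chi)=D(A_0)+D(A_1\cap f)-D(A_0\cap f)=D_\chi.$$

Its slope lies in $[-1,1]$, which gives (a). Since $V_0(\chi)=D(A_0)\ge0$ and $w\le 1$, we also have

$$V_t(\chi)=\Bigl(1-\frac tw\Bigr)V_0(\chi)+\frac tw\,D_\chi\ \ge\ t\,D_\chi.\qquad\square$$

We can now prove the theorem of Denis, Gilleron and Letouzey [3, Proposition 6].

**Proposition 2.** *If $D(f)\ge\gamma$, then SCAN outputs a hypothesis $h\in\mathcal C$ with $error(h)\le\varepsilon$. Its running time, the evaluation time of its queries and the inverse of their tolerance are polynomial in $1/\varepsilon$, $n$, $s$ and $1/\gamma$.*

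**Proof.** Since the first guess is $\gamma\le w$, there is a last guess $t^*\le w$, and $w-t^*<\tau/4$. Suppose that the loop reaches $t^*$. By (2) and Lemma 1(a), every estimate $\hat V_{t^*}(\chi)$ is within $\tau$ of $D_\chi$. So $L$ receives valid answers and returns a hypothesis of error at most $\eta$. Its estimated error is at most $\eta+\tau\le2\eta$, and it is accepted.

Hence SCAN always stops at some guess $t\in[\gamma,w]$. By Lemma 1(b), (2) and the stopping rule, its output $h$ satisfies

$$\gamma\cdot error(h)\ \le\ t\,D_{\chi_h}\ \le\ V_t(\chi_h)\ \le\ 2\eta+\tau\ \le\ \gamma\varepsilon .$$

Finally, there are at most $1+4/\tau$ runs of $L$, each with accuracy $\eta$. Each query and each check costs three oracle calls with tolerance $\tau/4$. Both $1/\eta$ and $1/\tau$ are polynomially bounded in $1/\varepsilon$, $n$, $s$ and $1/\gamma$. $\square$

Like the proof in [3], this proof uses the guarantee of $L$ only for the distribution $D$. It therefore also applies to learners designed for one fixed distribution.

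### 3.3. The SQ and POSQ models are equivalent

Proposition 7 of [3] states that an SQ learnable class is POSQ learnable if it has a property called *Lowerbound*: the cases $D(f)<\varepsilon/2$ and $D(f)>\varepsilon$ can be distinguished in polynomial time with the two oracles. This assumption can be dropped, because an SQ learning algorithm succeeds by definition under every distribution.

**Proposition 3.** *Every SQ learnable class is POSQ learnable.*

**Proof.** Consider the distribution $M=(D+D_f)/2$. For every set $A$,

$$M(A\cap f)=\frac{1+w}{2}\,D_f(A),$$

so $M(f)\ge1/2$ and $M_f=D_f$. Thus $PSTAT(f,D)$ serves as $PSTAT(f,M)$, and $ISTAT(M)$ is simulated by averaging the answers of $ISTAT(D)$ and $PSTAT(f,D)$ at the same tolerance.

Run SCAN on $M$ with $\gamma=1/2$ and input $\varepsilon/2$. By Proposition 2, its resources are polynomial in $1/\varepsilon$, $n$ and $s$, and its output $h\in\mathcal C$ satisfies

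$$D(f\Delta h)\le2M(f\Delta h)\le\varepsilon.\qquad\square$$

The converse, that every POSQ learnable class is SQ learnable, is known [2; 3, Eq. (4)]. In that direction the empty concept is allowed as a hypothesis, to handle targets of small weight. The two models therefore define the same learnable classes.

## 4. Conclusion

An underestimate of the weight can hide only a bounded factor of the error, and a close underestimate gives a valid statistical oracle. These two properties of the affine function (1) prove the theorem of [3] without comparing hypotheses. Mixing positive data into the unlabeled data then provides the lower bound $1/2$ for every target.

The algorithm may still run the learner about $1/\tau$ times, up to a constant factor. It would be interesting to know whether a generic transformation can use substantially fewer runs.
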